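\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{enumerate,amsmath,amssymb,amsthm,ascmac}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}

\title{The Lempel-Ziv betting strategy in predictive games with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomura and Fujiwara proved that betting according to the Lempel-Ziv code forces the law of large numbers for all strings against a Markovian Forecaster. We show that the same strategy succeeds against every stationary ergodic Forecaster whose past leaks a bounded amount of information to its future. This covers hidden Markov, Gibbs and finite-dimensional quantum Forecasters, and the convergence holds in total variation for strings of length $o(\log n)$. Both restrictions are sharp. In particular, once the leakage may grow, however slowly, no universal code and no prequential strategy forces the frequencies to converge. For almost every Markov kernel we also find the exact rate forced by the Lempel-Ziv strategy, including its constant.
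\end{abstract}

%==================================================================
\section{Introduction}
%==================================================================

In the game-theoretic probability of Shafer and Vovk \cite{SV}, one proves a limit theorem by exhibiting a gambler who grows rich whenever the conclusion fails. Nomura and Fujiwara \cite{NF} showed that, for the law of large numbers of a Markov chain, the gambler may simply follow the Lempel-Ziv code. We first describe their result.

Fix $\Omega=\{1,\dots,A\}$ with $A\ge2$. We write $\Omega^*$ for the set of finite words, $\lambda$ for the empty word, and $S_n(a)$ for the number of occurrences of a word $a$ in $\omega_1^n=\omega_1\cdots\omega_n$. Logarithms are natural. For a measure $P$ on $\Omega^\infty$, the mass of the cylinder of $x\in\Omega^*$ is written $P(x)$, and $P(w\mid x):=P(xw)/P(x)$. By a {\it Forecaster} we mean a stationary probability measure $P$ with $P(x)>0$ for all $x$.

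\medskip
\begin{itembox}[l]{\bf Stationary predictive game}
\textbf{Players}: Forecaster, Skeptic, Reality.\\
\textbf{Protocol}: $K_0=1$. In rounds $n=1,2,\dots$:\\
\hspace*{1.5em}Forecaster announces $p_n:=P(\,\cdot\mid\omega_1^{n-1})$.\\
\hspace*{1.5em}Skeptic chooses a positive probability vector $Q(\,\cdot\mid\omega_1^{n-1})$ on $\Omega$.\\
\hspace*{1.5em}Reality chooses $\omega_n\in\Omega$.\\
\hspace*{1.5em}$K_n:=K_{n-1}\,Q(\omega_n\mid\omega_1^{n-1})/p_n(\omega_n)$.
\end{itembox}
\medskip

Skeptic's capital is thus $K_n=Q(\omega_1^n)/P(\omega_1^n)$, and every prudent strategy has this form \cite{NF}. A strategy {\it forces} a property if $\sup_nK_n=\infty$ on every play that violates it. Setting gains aside turns this into $K_n\to\infty$ \cite[Lemma 3.1]{NF}. The Lempel-Ziv strategy $Q_{LZ}$ is recalled in Section \ref{sec:LZ}.

\begin{thm}[Nomura and Fujiwara]\label{thm:NF}
If $P$ is the stationary law of a strictly positive $k$th-order Markov kernel $M$, then $Q_{LZ}$ forces $S_n(a)/n\to P(a)$ for all words $a$.
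\end{thm}

In \cite{NF} the first $k$ forecasts are arbitrary, which only multiplies the capital by a constant. That paper leaves open the extension to non-Markovian Forecasters. It also asks about a notion of entropy for games with a stationary ergodic Forecaster, in the light of Dawid's prequential principle \cite{Dawid}.

For one fixed ergodic $P$, some forcing strategy exists by the theorems of Birkhoff and Ville \cite{Ville}, and effective versions of this fact are known \cite{Vy98,GHR,Hoyrup}. Such strategies are tailored to the whole measure $P$. The interest of Theorem \ref{thm:NF} is that a single code serves for a class of Forecasters. We ask how large the class can be.

The answer involves the quantities
\[
L_m(P):=\sum_{w\in\Omega^m}\ \sup_{x\in\Omega^*}P(w\mid x),\qquad L(P):=\sup_mL_m(P).
\]
In the terminology of \cite{IWK}, $\log L_m(P)$ is the maximal leakage from the past to the next $m$ letters. We say that $P$ has {\it bounded memory} if $L(P)<\infty$. The forecasts may then still depend on the entire past, as the following examples show.
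\begin{itemize}
\item A hidden Markov process with $d$ states has $L(P)\le d$, since $P(\,\cdot\mid x)$ is always a mixture of $d$ fixed laws. In Theorem \ref{thm:NF}, $L(P)\le A^k$.
\item Repeated measurements of a $d$-dimensional quantum system give $P(w\mid x)=\operatorname{tr}(\varrho_xE_w)\le\operatorname{tr}E_w$, where $\varrho_x$ is a state and $(E_w)_{w\in\Omega^m}$ is a POVM. Again $L(P)\le d$.
\item If $P(xw)\le CP(x)P(w)$ for all $x,w$, then $L(P)\le C$. This includes the Gibbs measures of H\"older potentials.
\end{itemize}
Let
\[
\Delta_n(\ell):=\sum_{a\in\Omega^\ell}\left|\frac{S_n(a)}n-P(a)\right|.
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $P$ be an ergodic Forecaster with bounded memory, and let Skeptic use $Q_{LZ}$. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $n$, all $\omega_1^n$ and all $1\le\ell\le\delta\log n$,
\[
\Delta_n(\ell)\ge\varepsilon\quad\Longrightarrow\quad K_n\ge e^{\delta n/\ell}.
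\]
In particular, $Q_{LZ}$ forces $\Delta_n(\ell_n)\to0$ simultaneously for all sequences $\ell_n=o(\log n)$.
\end{thm}

No mixing rate is assumed. The range $o(\log n)$ cannot be enlarged, even for a fair die (Proposition \ref{prop:range}).

The bound on the memory cannot be relaxed either, even if Skeptic may use more than a code. Given $h:\mathbb Z_{>0}\to\mathbb Z_{>0}$, a {\it strategy with foresight $h$} is an arbitrary rule that determines Skeptic's $n$th move from $\omega_1^{n-1}$ and the list $(P(x))_{x\in\Omega^{h(n)}}$. Every code is such a rule. So is every prequential strategy, that is, one that uses only the forecasts and outcomes announced so far: take $h(n)=n$.

\begin{thm}\label{thm:no}
Let $\Lambda(m)\to\infty$, let $h$ be any function, and fix a strategy with foresight $h$. There are an ergodic Forecaster with $L_m(P)\le\Lambda(m)$ for all large $m$, and a play with $K_n\le2$ for all $n$, on which neither $S_n(1)/n$ nor $-n^{-1}\log Q_{LZ}(\omega_1^n)$ converges.
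\end{thm}

Together the two theorems give an exact threshold. Let $\Lambda\ge1$ be nondecreasing. {\it A single strategy of prescribed foresight forces the law of large numbers against all ergodic Forecasters with $L_m(P)=O(\Lambda(m))$ if and only if $\Lambda$ is bounded, and in that case the Lempel-Ziv strategy does so.}

Finally, we return to the game of Theorem \ref{thm:NF}, with $k\ge1$, and find the rate. Let $H$ be the entropy rate, and put
\begin{equation}\label{eq:kappa}
J:=\min_{q,r}\ \max_{s,u\in\Omega^k}\frac{P(su)}{q(s)r(u)},\qquad
\kappa:=H\log\frac{(A-1)J}{H},
\end{equation}
where $q$ and $r$ range over positive probability vectors on $\Omega^k$. We have $J\ge1$, with equality for i.i.d.\ forecasts, and $\kappa>0$ because $H\le\log A<A-1$. For a nonempty word $a$, let $\sigma(a)^2:=\lim_n\operatorname{Var}_P(S_n(a))/n$, a positive number.

Call $M$ {\it nonlattice} if the numbers $\log P(w\mid s)$, for $s\in\Omega^k$ and $sw$ ending with $s$, do not lie in a discrete subgroup of $\mathbb R$. It suffices that $\log M(1\mid1^k)/\log M(2\mid2^k)$ be irrational, so almost every kernel is nonlattice.

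\begin{thm}\label{thm:rate}
In the game of Theorem \ref{thm:NF}, let $M$ be nonlattice, let Skeptic use $Q_{LZ}$, and let $a$ be a nonempty word.
\begin{enumerate}[(i)]
\item Skeptic forces $\displaystyle\limsup_{n\to\infty}\sqrt{\log n}\,\left|\frac{S_n(a)}n-P(a)\right|\le\sigma(a)\sqrt{2\kappa}$.
\item For every $0<z<\sigma(a)\sqrt{2\kappa}$ there is a play with $K_n\to0$ on which $S_n(a)/n-P(a)\ge z/\sqrt{\log n}$ for all large $n$.
\end{enumerate}
For a lattice kernel, (i) holds with some finite constant on the right.
\end{thm}

Let us relate this to earlier work. Gambling with the Lempel-Ziv tree goes back to Feder \cite{Feder}. For i.i.d.\ forecasts, deviations of word frequencies are exploited by finite automata in \cite{SS} and by Bayesian mixtures in \cite{TKT}. Decoupling conditions akin to bounded memory are used in \cite{BGPR} to study a related parsing of random strings. Savari \cite{Savari} and Kieffer and Yang \cite{KY} proved $O(1/\log n)$ bounds on the pointwise redundancy of the Lempel-Ziv code for Markov-type sources. Our upper estimates use the same idea of counting probable words, and the use of renewal theory for this count is Savari's. Theorem \ref{thm:rate} requires in addition the exact effect $J$ of the junctions between phrases, and a play attaining it. The number $\log J$ is the order-$\infty$ case of a dependence measure of Lapidoth and Pfister \cite{LP}.

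The closest relative of Theorem \ref{thm:no} is due to V'yugin \cite{Vy11}. He showed by cutting and stacking that frequencies and compression rates can oscillate when the randomness deficiency grows arbitrarily slowly. We borrow his idea of steering the play through ever smaller pieces of high and low entropy. In our theorem the capital stays bounded, and the memory of the Forecaster is controlled.

Section \ref{sec:pre} states the lemmas we need, whose proofs are collected in Appendix \ref{app}. Sections \ref{sec:main}--\ref{sec:rate} prove the three theorems. Section \ref{sec:appl} treats Szil\'ard's engine and entropy, and Section \ref{sec:end} concludes.

%==================================================================
\section{Preliminaries}\label{sec:pre}
%==================================================================

\subsection{The Lempel-Ziv betting strategy}\label{sec:LZ}

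Incremental parsing \cite{ZL} writes $\omega_1^n=w_1\cdots w_cw'$. Each {\it phrase} $w_j$ is the shortest nonempty word at its position that differs from $w_1,\dots,w_{j-1}$. The remainder $w'$ is empty or repeats a phrase, so $|w'|\le c$. Uniformly in $\omega_1^n$, we have $c=O(n/\log n)$ \cite[Lemma 13.5.3]{CT}. If Reality plays a list of distinct words, and all nonempty proper prefixes of each word occur earlier in the list, then these words are the phrases.

After $j$ phrases, the candidates for the next one form a complete prefix set of size $A+j(A-1)$. The measure $Q_{LZ}$ gives them equal conditional probabilities \cite[Section 2.1]{NF}. Hence $-\log Q_{LZ}(\omega_1^n)$ lies between the sums of $\log(A+j(A-1))$ over $0\le j<c$ and over $0\le j\le c$, and
\begin{equation}\label{eq:Q}
-\log Q_{LZ}(\omega_1^n)=\log c!+c\log(A-1)+O(\log(c+1))=c\log c+O(c).
\end{equation}

\subsection{Forecasters with bounded memory}

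In this subsection $P$ is ergodic, $L:=L(P)<\infty$, and $X_1,X_2,\dots$ are the coordinates of $\Omega^\infty$.

\begin{lem}\label{lem:R}
There are a probability measure $R\ll P$ on $\Omega^\infty$ and an integer $m_0$ such that, for all words $x,w$,
\[
P(w\mid x)\le LR(w),\qquad R(w\mid x)\le LR(w),
\]
and $R(w\mid x)\le e^{-1}$ whenever $|w|=m_0$.
\end{lem}

For $B\subset\Omega^\ell$ and a word $x$, define
\[
G_B(x):=\sum_{i=1}^{|x|-\ell+1}\bigl\{1_B(x_i^{i+\ell-1})-P(B)\bigr\}.
\]
The mean ergodic theorem turns out to be uniform in the block length.

\begin{lem}\label{lem:mean}
As $N\to\infty$, $\ \sup_{\ell\ge1}\sup_{B\subset\Omega^\ell}\E_R|G_B(X_1^{N\ell})|/(N\ell)\to0$.
\end{lem}

The next lemma is the key to Theorem \ref{thm:main}. It says that the phrases behave like a sample from $R$ unless Skeptic is rich.

\begin{lem}\label{lem:transfer}
There is a constant $C$, depending only on $P$, such that for every $\Phi:\Omega^*\to\mathbb R$ and every $\omega_1^n$, the Lempel-Ziv capital satisfies
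\[
\sum_{j=1}^c\Phi(w_j)\le\frac32\log K_n+c\Bigl(C+\log\E_R\sup_{m\ge1}e^{\Phi(X_1^m)}\Bigr).
\]
\end{lem}

\subsection{Hidden renewal models}

The Forecaster in Theorem \ref{thm:no} will be a limit of the following processes. A {\it model} consists of a finite set of {\it regimes} and symmetric nonnegative matrices $F_1,F_2,\dots$ on this set, with positive diagonals. Put
\[
f_n(s):=\sum_{s'}F_n(s,s'),\qquad \bar f_n(s):=\sum_{i\ge n}f_i(s),\qquad \wt(s):=\sum_{n\ge1}\bar f_n(s).
\]
We require that the {\it weights} $\wt(s)$ sum to $1$ and that all {\it hazards} $f_n(s)/\bar f_n(s)$ exceed $1/(2A)$. For instance, $F_n(s,s)=\rho\gamma^2(1-\gamma)^{n-1}$ gives an isolated regime of weight $\rho$ and constant hazard $\gamma$.

A model drives a Markov chain on pairs $(s,n)$. With probability $F_n(s,s')/\bar f_n(s)$ the chain moves to $(s',1)$ and emits the letter $1$. Otherwise it moves to $(s,n+1)$ and emits a uniform letter from $\{2,\dots,A\}$. By symmetry of the $F_n$, the distribution $\bar f_n(s)$ is stationary. The stationary output law is a Forecaster.

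Join $s$ and $s'$ when $F_n(s,s')>0$ for some $n$. On each {\it component} $\mathcal C$ of this graph the chain is irreducible, so its output law $P_{\mathcal C}$ is ergodic. For a union $U$ of components, put $\mu_U:=\sum_{\mathcal C\subset U}\wt(\mathcal C)P_{\mathcal C}$. We use three operations, with $\eta>0$ so small that the result is again a model.
\begin{itemize}
\item {\it Copy.} Replace a component by disjoint copies, scaling its matrices by positive factors with sum $1$.
\item {\it Link at level $N$.} For two regimes $s\ne s'$, add $\eta$ to $F_N(s,s')$ and $F_N(s',s)$, and subtract $\eta$ from $F_N(s,s)$ and $F_N(s',s')$. This merges their components and changes no hazard.
\item {\it Tag at level $N$.} Add $\eta,-2\eta,\eta$ to $F_N(s,s),F_{N+1}(s,s),F_{N+2}(s,s)$, respectively.
\end{itemize}
Under $P_{\mathcal C}$, the probability that the first two $1$'s occur at positions $1$ and $N+1$ is $\sum_{s\in\mathcal C}f_N(s)/\wt(\mathcal C)$. A suitable tag therefore makes $P_{\mathcal C}$ different from the laws of all other components.

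\begin{lem}\label{lem:model}
Let $P^s$ be the output law of the chain started at $(s,1)$.
\begin{enumerate}[(i)]
\item Copies inherit the laws $P^s$ and $P_{\mathcal C}$. A link or tag at level $N$ preserves the weights. For $|x|<N$ it also preserves $P^s(x)$, and $\mu_U(x)$ for every union $U$ of components of the new model.
\item If the $P^s$ have at most $d$ distinct marginals on $\Omega^m$, then the stationary output law has $L_m\le2Ad$.
\end{enumerate}
\end{lem}

\subsection{Markovian Forecasters}

Now let $P$ be as in Theorem \ref{thm:NF}. Fix a nonempty word $a$, write $\sigma:=\sigma(a)$, and let $g(w)$ be the number of occurrences of $a$ in $w$ minus $|w|P(a)$. Put
\[
\chi(\theta):=\lim_n\frac1n\log\E_Pe^{\theta g(X_1^n)},\qquad
I_\theta(w):=-\log P(w)-\theta g(w)+|w|\chi(\theta).
\]
We use the standard exponential tilting of a finite Markov chain (see \cite[Section 3.1]{DZ}). The number $e^{\chi(\theta)}$ is the Perron eigenvalue of the tilted transition matrix on $\Omega^{\max(k,|a|)}$. It and its eigenvector are analytic in $\theta$, and normalizing the matrix by them gives a Markov probability measure $P_\theta$. As $\theta\to0$, uniformly in $w$,
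\begin{equation}\label{eq:tilt}
\chi(\theta)=\tfrac12\sigma^2\theta^2+O(|\theta|^3),\qquad P_\theta(w)=e^{-I_\theta(w)+O(|\theta|)}.
\end{equation}
Since $M$ is positive, there are constants $0<\iota<\iota'$ such that appending a letter increases $I_\theta$ by an amount in $[\iota,\iota']$, for all small $\theta$.

The {\it head} and {\it tail} of a word of length at least $k$ are its first and last $k$ letters. Its {\it type} is the pair (head, tail).

\begin{lem}\label{lem:count}
Let $t\to\infty$ and $\theta\to0$ in any manner. The number of words with $I_\theta(w)\le t$ is $O(e^t)$. If $M$ is nonlattice, the number of those of type $(u,s)$ is $(1+o(1))P(u)P(s)e^t/H$.
\end{lem}

Fix a minimizer $(q,r)$ in \eqref{eq:kappa}. Define
\[
d(s,u):=\log\frac{Jq(s)r(u)}{P(su)}\ge0,
\]
and call $(s,u)$ {\it tight} if $d(s,u)=0$. For longer words, $d(x,y)$ is evaluated at the tail of $x$ and the head of $y$. For $w$ of type $(u,s)$, let
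\[
W_\theta(w):=I_\theta(w)-\log\frac{r(u)q(s)}{P(u)P(s)}.
\]
For words shorter than $k$ we set $W_\theta:=I_\theta$ and $d:=0$.

\begin{lem}\label{lem:junction}
\begin{enumerate}[(i)]
\item There is a distribution $\nu$ on the tight pairs with marginals $q$ and $r$.
\item $W_0(xb)\ge W_0(x)$ whenever $|x|\ge k$ and $b\in\Omega$.
\end{enumerate}
\end{lem}

%==================================================================
\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
%==================================================================

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Delta_n(\ell)\le2$, we may assume $\varepsilon\le2$. Put $\eta:=\varepsilon/10$. By Lemma \ref{lem:mean}, choose an integer $N\ge1/\eta$ with
\[
\E_R|G_B(X_1^{N\ell})|\le\eta N\ell/L\qquad\text{for all $\ell$ and $B\subset\Omega^\ell$}.
\]
Suppose $\ell\le n$ and $\Delta_n(\ell)\ge\varepsilon$. Take $B:=\{a\in\Omega^\ell:S_n(a)>nP(a)\}$ and write $G:=G_B$. Since $\sum_{a\in\Omega^\ell}S_n(a)=n-\ell+1$,
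\begin{equation}\label{eq:G}
G(\omega_1^n)\ge\sum_{a\in B}\{S_n(a)-nP(a)\}\ge\frac{n\varepsilon-\ell}2.
\end{equation}
We shall apply Lemma \ref{lem:transfer} to
\[
\Phi(w):=\frac\eta{N\ell}\bigl(G(w)-4\eta|w|\bigr).
\]

Cut a sequence with law $R$ into blocks $\xi_1,\xi_2,\dots$ of length $N\ell$, and let $Y_i:=G(\xi_i)/(N\ell)\in[-1,1]$. By Lemma \ref{lem:R}, the conditional law of $\xi_i$ given the earlier blocks is at most $LR$. So the conditional mean of $Y_i$ is at most $\eta$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\E_Re^{\eta(Y_1+\dots+Y_i)}\le e^{2\eta^2i}.
\]
If $X_1^m$ contains exactly $i$ complete blocks, at most $i\ell+N\ell$ of its windows of length $\ell$ fail to lie in one of them. Therefore
\[
\Phi(X_1^m)\le\eta(Y_1+\dots+Y_i)+\frac{\eta i}N+\eta-4\eta^2i
\le\eta(Y_1+\dots+Y_i)-3\eta^2i+1.
\]
It follows that $\E_R\sup_me^{\Phi(X_1^m)}\le e\sum_{i\ge0}e^{-\eta^2i}$, a bound independent of $\ell$ and $B$.

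In Reality's string, at most $c(\ell-1)+|w'|\le c\ell$ windows fail to lie in a phrase. With \eqref{eq:G} this gives
\[
\sum_{j=1}^c\Phi(w_j)\ge\frac\eta{N\ell}(5\eta n-2c\ell-4\eta n)\ge\frac{\eta^2n}{N\ell}-2c.
\]
By Lemma \ref{lem:transfer} and $c=O(n/\log n)$, there is $C'=C'(P,\varepsilon)>0$ such that, for $n\ge2$,
\[
\frac32\log K_n\ge\frac{\eta^2n}{N\ell}-\frac{C'n}{\log n}.
\]
The theorem holds with $\delta:=\eta^2/\{N(C'+3/2)\}$.
\end{proof}

At length proportional to $\log n$, Reality can hide a pattern in the order of the phrases.

\begin{prop}\label{prop:range}
For the uniform Forecaster there is a play on which the Lempel-Ziv capital never exceeds $A$, while $\limsup_n\Delta_n(\lfloor\varepsilon\log n\rfloor)>0$ for every $\varepsilon>0$.
\end{prop}

\begin{proof}
Reality lists all words of length $1$, then all of length $2$, and so on. While length $m$ is being listed there are at least $A^m$ candidates, each of length $m$ or $m+1$. Thus a completed phrase multiplies the capital by at most $1$, and an incomplete one by at most $A$.

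For $m\ge4$ let $i:=\lfloor\sqrt m\rfloor$, and view each word of length $m$ as an edge from its first $i$ letters to its last $i$ letters. This multigraph is Eulerian. Reality lists the words along an Euler circuit, so that each of the $A^m-1$ junctions carries a square $vv$ with $|v|=i$.

At the end of this list, $n\le2mA^m$ and $\ell:=\lfloor\varepsilon\log n\rfloor\sim\varepsilon m\log A$. So the fraction of windows of length $\ell$ containing such a square is bounded away from $0$. The $P$-probability of containing one is at most $\ell A^{-i}\to0$.
\end{proof}

%==================================================================
\section{Proof of Theorem \ref{thm:no}}\label{sec:no}
%==================================================================

Reality will always follow a small component of a nonergodic model. That component is merged with others only at a level that Skeptic has not yet inspected.

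Put $\varepsilon_j:=2^{-j-3}$ and $\rho_j:=40^{-j}/16\le\varepsilon_j/2$. Let $\gamma_j:=1/A$ for even $j$ and $\gamma_j:=0.95$ for odd $j$. We construct models with $d_j$ regimes and output laws $P_j$, and words $x_j$, each extending the previous one, such that the following hold.
\begin{enumerate}[(a)]
\item Two components, the {\it reservoirs}, are single regimes of weight $\rho_j$, with constant hazards $\gamma_0$ and $\gamma_1$.
\item Certain other components are {\it active}. Each has weight at most $\rho_j/20$ and a law different from those of all other components. Their union $U_j$ satisfies $\mu_{U_j}(x_j)\ge(1-\varepsilon_j)P_j(x_j)$.
\item If $j\ge1$, some component has weight at least $1-2\varepsilon_j$. Moreover, $95\%$ of the weight of each active component belongs to one regime with constant hazard $\gamma_j$.
\item Against $P_j$, the capital along $x_j$ never exceeds $\prod_{i<j}(1-2\varepsilon_i)^{-1}$.
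\end{enumerate}
The product in (d) is at most $2$.

We note what (c) means for an active component. For odd $j$, the letter $1$ has probability greater than $0.9$. The entropy rate is at most the entropy of one letter, which is then less than $0.6\log A$. For even $j\ge2$, the letter $1$ has probability less than $0.6$. The entropy rate is at least $0.95\log A$, because a state with hazard $1/A$ emits a uniform letter.

\medskip\noindent{\it Initial stage.}
Take the two reservoirs and a third regime of weight $7/8$ and hazard $1/2$. Split the third into $800$ equal copies, tag them so that all components have distinct laws, and declare them active. Let $x_0:=\lambda$.

\medskip\noindent{\it Extending the play.}
Suppose stage $j$ is complete. Distinct ergodic measures are mutually singular. Hence, for an active $\mathcal C$ and $P_{\mathcal C}$-almost every $\omega$,
\begin{equation}\label{eq:typ}
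\frac{\mu_{\mathcal C}(\omega_1^n)}{P_j(\omega_1^n)}\to1,\qquad
\frac{S_n(1)}n\to P_{\mathcal C}(1),\qquad
-\frac1n\log Q_{LZ}(\omega_1^n)\to H(P_{\mathcal C}),
\end{equation}
where $H(\cdot)$ is the entropy rate. The last limit follows from \eqref{eq:Q} and the Lempel-Ziv theorem, by which $c\log c/n$ converges almost surely to the entropy rate of an ergodic source \cite{ZL,Shields}.

By (b), under $P_j$ conditioned on the prefix $x_j$, the event that \eqref{eq:typ} holds for some active $\mathcal C$ has probability at least $1-\varepsilon_j$. Under the same law the capital is a positive martingale from time $|x_j|$ on. By Ville's maximal inequality, with probability at least $2\varepsilon_j$ it never exceeds $(1-2\varepsilon_j)^{-1}$ times its value at $x_j$. So the two events intersect.

Choose $\omega$ in the intersection, with its component $\mathcal C$. Let $x_{j+1}$ be a prefix of $\omega$, longer than $x_j$, at which each of the three quantities in \eqref{eq:typ} is within $\varepsilon_{j+1}$ of its limit.

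\medskip\noindent{\it Changing the model.}
If $j\ge1$, use (c) and the ergodic theorem to choose $n_j\ge j$ with
\begin{equation}\label{eq:var}
\operatorname{Var}_{P_j}\bigl(S_{n_j}(a)/n_j\bigr)\le3\varepsilon_j\qquad(1\le|a|\le j).
\end{equation}
Choose $N_j$ larger than $|x_{j+1}|$, than $h(n)$ for all $n\le|x_{j+1}|$, and, if $j\ge1$, than $n_j$ and $N_{j-1}$. Require also that $\Lambda(m)\ge1600A(d_j+3)$ for all $m\ge N_j$. Now perform the following operations, with all links and tags at level $N_j$.
\begin{enumerate}[1.]
\item By copying, split off a new reservoir of weight $\rho_{j+1}$ from each old one. From the old reservoir with hazard $\gamma_{j+1}$, also split off a regime of weight $19\wt(\mathcal C)\le0.95\rho_j$.
\item Link this last regime to $\mathcal C$, obtaining a component $\mathcal C'$ of weight at most $\rho_j$.
\item Link all components other than $\mathcal C'$ and the new reservoirs into one.
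\item Split $\mathcal C'$ into $800$ equal copies, which are the new active components. Tag each at a regime descending from $\mathcal C$, so that its law differs from those of all other components.
\end{enumerate}
The component of step 3 has weight at least $1-\rho_j-2\rho_{j+1}\ge1-2\varepsilon_{j+1}$. The active components have weight at most $\rho_j/800=\rho_{j+1}/20$. By Lemma \ref{lem:model}(i), $P_{j+1}$ agrees with $P_j$ on words shorter than $N_j$, and $\mu_{U_{j+1}}(x_{j+1})$ is at least the old value of $\mu_{\mathcal C}(x_{j+1})$. In particular, the forecasts and Skeptic's moves along $x_{j+1}$ are unchanged. Thus (a)--(d) hold at stage $j+1$, and $d_{j+1}\le800(d_j+3)$.

\medskip\noindent{\it The limit.}
The $P_j$ stabilize on every word and define a Forecaster $P$. The bound \eqref{eq:var} remains true under $P$. So the almost sure limit of $S_n(a)/n$ is constant for every $a$, and $P$ is ergodic.

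Let $N_{j-1}\le m<N_j$. By Lemma \ref{lem:model}(i), in every stage $i\ge j$ the laws $P^s$ have at most $d_j$ distinct marginals on $\Omega^m$. Part (ii) gives
\[
L_m(P)\le\liminf_iL_m(P_i)\le2Ad_j\le\Lambda(m).
\]
Let Reality play the common extension of the $x_j$. By (d), $K_n\le2$ throughout. By \eqref{eq:typ} and the consequences of (c) noted above, both the frequency of $1$ and the compression rate oscillate along the times $|x_{j+1}|$. \qed

%==================================================================
\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}
%==================================================================

Assume for now that $M$ is nonlattice. We study the redundancy of the code with respect to the tilted chain,
\[
\Psi_n(\theta):=-\log Q_{LZ}(\omega_1^n)-I_\theta(\omega_1^n)=\theta g(\omega_1^n)-n\chi(\theta)-\log K_n.
\]
If $x$ has tail $s$ and $y$ has head $u$, then $P(xy)/\{P(x)P(y)\}=P(su)/\{P(s)P(u)\}$. Only boundedly many phrases are shorter than $k$, and $g$ is additive up to $O(1)$ at each junction. Hence
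\[
I_\theta(w_1\cdots w_c)=\sum_{j\le c}W_\theta(w_j)+\sum_{j<c}d(w_j,w_{j+1})-c\log J+O(1+|\theta|c).
\]
Summing Lemma \ref{lem:count} over types shows that $(1+o(1))e^t/H$ words have $W_\theta\le t$. So the $j$th smallest value of $W_\theta$ is $\log(jH)+o(1)$, and the sum of the $c$ smallest values is
\[
\Sigma_\theta(c)=\log c!+c\log H+o(c)\qquad(c\to\infty,\ \theta\to0).
\]
Combining these facts with \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:master}
\begin{split}
\Psi_n(\theta)=\frac\kappa Hc+o(c)&-\Bigl\{\sum_{j\le c}W_\theta(w_j)-\Sigma_\theta(c)\Bigr\}-\sum_{j<c}d(w_j,w_{j+1})\\
&-\bigl\{I_\theta(\omega_1^n)-I_\theta(w_1\cdots w_c)\bigr\}.
\end{split}
\end{equation}
The three subtracted terms are nonnegative.

Consider a play with $\log K_n=o(n)$. By Theorem \ref{thm:main}, its word frequencies converge to those of $P$, so $-\log P(\omega_1^n)\sim nH$. Then \eqref{eq:Q} gives $c\log c\sim nH$, that is, $c\sim nH/\log n$. Put
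\[
Z_n:=\sqrt{\log n}\,\frac{g(\omega_1^n)}n,\qquad E_n:=\frac{\log n}n\log K_n.
\]
Taking $\theta=\tau/\sqrt{\log n}$ in \eqref{eq:master} and using \eqref{eq:tilt}, we find that on such a play
\begin{equation}\label{eq:up}
\tau Z_n-\tfrac12\sigma^2\tau^2-E_n\le\kappa+o(1),
\end{equation}
uniformly for $\tau$ in bounded subsets of $\mathbb R$.

\begin{proof}[Proof of (i)]
Suppose $\sup_nK_n<\infty$. By \eqref{eq:master} with $\theta=0$, we have $\log K_n\ge-O(c)$, so \eqref{eq:up} applies. Also $\limsup_nE_n\le0$. The choices $\tau=\pm\sqrt{2\kappa}/\sigma$ give $\limsup_n|Z_n|\le\sigma\sqrt{2\kappa}$.

For a lattice kernel, the first part of Lemma \ref{lem:count} still gives $\Sigma_\theta(c)\ge\log c!-O(c)$. Hence $\Psi_n(\theta)\le O(n/\log n)$, and $\theta=\pm1/\sqrt{\log n}$ shows that $\limsup_n|Z_n|$ is at most a constant depending on $M$ and $a$.
\end{proof}

\begin{proof}[Proof of (ii)]
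We construct a play on which the three losses in \eqref{eq:master} are small at all large times. Fix $\tau$ with $z<\sigma^2\tau<\sigma\sqrt{2\kappa}$, and let $\eta>0$ be small. The constants in $O(\eta)$ and $O(\sqrt\eta)$ below do not depend on $\eta$, and the estimates hold from some time on, which may depend on $\eta$.

\medskip\noindent{\it The dictionary.}
Put $\zeta:=\eta\iota/4$, $t_i:=i\zeta$, $\theta_i:=\tau/\sqrt{t_i}$, and
\[
V_i:=(1-\eta)W_{\theta_i}+\eta I_{\theta_i}=W_{\theta_i}+O(\eta),\qquad D_i:=\{w\ne\lambda:V_i(w)\le t_i\}.
\]
By Lemma \ref{lem:junction}(ii), appending a letter to a word of length at least $k$ increases $V_i$ by at least $\eta\iota-O(\theta_i)\ge2\zeta$. Words of $D_i\cup D_{i+1}$ have length $O(t_i)$, and $\theta_i-\theta_{i+1}=O(t_i^{-3/2})$. So $V_i-V_{i+1}=o(1)$ uniformly on these words.

Consequently, for all $i$ from some $i_0$ on, $D_i$ is closed under taking nonempty prefixes, $D_i\subset D_{i+1}$, and every nonempty proper prefix of a word of $D_{i+1}$ lies in $D_i$. Reality lists $D_{i_0}$ in order of length, and then the layers $D_{i+1}\setminus D_i$ one after another. In whatever order each layer is listed, these words are the phrases.

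\medskip\noindent{\it The order within a layer.}
By Lemma \ref{lem:count}, the number of words of type $(u,s)$ in $D_i$ is
\[
(1+o(1))\{P(u)P(s)\}^\eta\{r(u)q(s)\}^{1-\eta}e^{t_i}/H.
\]
Thus the layers grow geometrically, and the type $(u,s)$ has proportion $(1+O(\eta))r(u)q(s)$ in each late layer.

Draw pairs $(s_j,u_{j+1})$, $j\ge0$, independently from the distribution $\nu$ of Lemma \ref{lem:junction}. The sequence $(u_j,s_j)_{j\ge1}$ is stationary and $1$-dependent, so almost surely it has limiting frequencies $r(u)q(s)$. Fix such a realization. In each layer, Reality plays unused words of types $(u_1,s_1),(u_2,s_2),\dots$ until a required type runs out, and then the rest in any order. The rest is a fraction $O(\eta)$ of the layer, and all junctions within the first part are tight.

\medskip\noindent{\it The three losses.}
Given a large $n$, let $i$ satisfy $|D_i|\le c<|D_{i+1}|$, and take $\theta=\theta_i$. The phrases consist of $D_i$ and of further words with $t_i<V_i\le t_i+2\zeta$. So their total $V_i$-value is within $2\zeta c$ of the minimum over $c$ distinct words. Since $V_i=W_{\theta_i}+O(\eta)$, the first loss in \eqref{eq:master} is $O(\eta)c$. The second is $O(\eta)|D_{i+1}|+o(c)=O(\eta)c$ by the choice of order. The third is $O(|w'|)=O(t_i)=o(c)$. Hence
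\[
\Psi_n(\theta_i)=(\kappa/H+O(\eta))\,c.
\]
As $\theta_i\to0$, this implies $\log K_n=o(n)$. So \eqref{eq:up} holds and $c\sim nH/\log n$. Moreover $t_i\sim\log c\sim\log n$, so $\tau_n:=\theta_i\sqrt{\log n}\to\tau$, and
\begin{equation}\label{eq:low}
\tau_nZ_n-\tfrac12\sigma^2\tau_n^2-E_n\ge\kappa-O(\eta).
\end{equation}
Subtracting \eqref{eq:low} from \eqref{eq:up} at the points $\tau_n\pm\sqrt\eta$ gives $\sqrt\eta\,|Z_n-\sigma^2\tau_n|\le O(\eta)$. Substituting back into \eqref{eq:low}, we obtain
\[
Z_n=\sigma^2\tau+O(\sqrt\eta),\qquad E_n\le\tfrac12\sigma^2\tau^2-\kappa+O(\sqrt\eta).
\]
Recall that $\sigma^2\tau>z$ and $\sigma^2\tau^2<2\kappa$. For small $\eta$, therefore, $Z_n\ge z$ eventually and $\limsup_nE_n<0$. The latter implies $K_n\to0$.
\end{proof}

%==================================================================
\section{Applications}\label{sec:appl}
%==================================================================

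\subsection{Szil\'ard's engine with a hidden controller}

In \cite[Section 4.1]{NF}, Szil\'ard's engine is cast as a predictive game. The relative sizes of the chambers are the forecasts, the position of the molecule is the outcome, and the stored work is the capital. (See \cite{Merhav} for related work on finite-state engines.)

Suppose the sizes are set according to an ergodic Forecaster generated by finitely many hidden states, or by a finite-dimensional quantum memory. By Theorem \ref{thm:main}, the Lempel-Ziv rule extracts unbounded work unless the molecule reproduces the predicted statistics of all strings of length $o(\log n)$. To place the weights one needs only the past positions and the current sizes, and no model of the controller. By Theorem \ref{thm:no}, no rule based on the observed positions and sizes has this property for all ergodic controllers.

\subsection{Entropy}

The next proposition extends \cite[Proposition 4.3]{NF} beyond Markovian games.

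\begin{prop}
Against an ergodic Forecaster with bounded memory, $Q_{LZ}$ forces
\[
\lim_n\frac{-\log Q_{LZ}(\omega_1^n)}n=\lim_n\frac{-\log P(\omega_1^n)}n=H(P).
\]
\end{prop}

\begin{proof}
Let the capital be bounded, so that all word frequencies converge to those of $P$. For each fixed $\ell$, the quantity $-n^{-1}\log Q_{LZ}(\omega_1^n)$ is at most the empirical conditional entropy of order $\ell$ plus $o(1)$ \cite[Lemmas 2.1 and 2.4]{NF}. Hence its upper limit is at most $H(P)$.

Cut $\omega_1^n$ into blocks of length $m$ in each of the $m$ possible phases, and apply Lemma \ref{lem:R} to every block. This gives $P(\omega_1^n)^m\le\prod_{a\in\Omega^m}\{LR(a)\}^{S_n(a)}$. By Gibbs' inequality,
\[
\liminf_n\frac{-\log P(\omega_1^n)}n\ge-\frac1m\sum_{a\in\Omega^m}P(a)\log\{LR(a)\}\ge H(P)-\frac{\log L}m.
\]
Let $m\to\infty$, and use $-\log P(\omega_1^n)=-\log Q_{LZ}(\omega_1^n)+\log K_n$.
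\end{proof}

Thus the definition of the entropy of a game as a compression rate, proposed in \cite{NF}, is valid for bounded memory. Theorem \ref{thm:no} shows that no prequential strategy can force the existence of the Lempel-Ziv rate over all ergodic Forecasters.

%==================================================================
\section{Concluding remarks}\label{sec:end}
%==================================================================

On the scale given by $L_m(P)$, bounded memory is the exact limit of the coding approach to the game-theoretic law of large numbers, and the Lempel-Ziv strategy reaches that limit.

Two questions are left open. First, our threshold concerns classes of Forecasters, and we have not characterized the individual Forecasters of unbounded memory against which $Q_{LZ}$ succeeds. Second, for lattice kernels the count in Lemma \ref{lem:count} oscillates, and we have not determined the constant in Theorem \ref{thm:rate}.

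%==================================================================
\appendix
\section{Proofs of the lemmas}\label{app}
%==================================================================

\subsection{Proof of Lemma \ref{lem:R}}

Put $\bar P(w):=\sup_xP(w\mid x)$. Then $\bar P(w)\le\sum_{b\in\Omega}\bar P(wb)$ and $\bar P(xw)\le\bar P(x)\bar P(w)$. By the first inequality, the limit
\[
R(w):=\frac1L\lim_{m\to\infty}\sum_{v\in\Omega^m}\bar P(wv)
\]
is nondecreasing, defines a probability measure, and satisfies $\bar P\le LR$. By the second, $R(xw)\le\bar P(x)R(w)\le LR(x)R(w)$.

Let $Z$ be a $P$-null set. By stationarity $P(\,\cdot\mid x)\le P/P(x)$, so $Z$ is null for every $P(\,\cdot\mid x)$. Hence $\bar P(w)\le LR([w]\setminus Z)$, where $[w]$ is the cylinder of $w$. Summing gives $L_m(P)\le L(1-R(Z))$ for all $m$, so $R(Z)=0$.

An ergodic measure with an atom is carried by one periodic orbit. As $P$ charges every cylinder, it has no atom, and neither has $R$. By compactness, $\max_{|w|=m}R(w)\to0$. Choose $m_0$ so that this maximum is at most $1/(eL)$. \qed

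\subsection{Proof of Lemma \ref{lem:mean}}

Extend $P$ to two-sided sequences, with shift $T$. For a probability measure $\mu$ on $\Omega^\infty$, put
\[
b_i(\mu):=\sup_f\Bigl|\frac1i\sum_{j=0}^{i-1}\int f\circ T^j\,d\mu-\int f\,dP\Bigr|\le2,
\]
where $f$ ranges over functions of finitely many letters with $|f|\le1$. If $\mu$ has density $\varphi$ with respect to $P$, the mean ergodic theorem gives
\[
b_i(\mu)\le\Bigl\|\frac1i\sum_{j<i}\varphi\circ T^{-j}-1\Bigr\|_{L^1(P)}\to0.
\]
Let $\mu^-$ be the conditional law of $X_1^\infty$ given $X_{-\infty}^0$. By martingale convergence and Lemma \ref{lem:R}, $\mu^-\le LR\ll P$ almost surely. Hence $\beta_i:=\E_Pb_i(\mu^-)\to0$.

Let $Y_t:=1_B(X_t^{t+\ell-1})-P(B)$. Conditioning on the letters up to time $t+\ell-1$ gives $|\E_P[Y_t\sum_{j<i}Y_{t+\ell+j}]|\le i\beta_i$. Therefore, with $m=N\ell$,
\[
\frac{\E_PG_B(X_1^m)^2}{m^2}\le\frac2N+\frac2m\max_{i\le m}i\beta_i.
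\]
Since $m\ge N$, this tends to $0$ uniformly in $\ell$ and $B$. As $|G_B(X_1^m)|/m\le1$ and $R\ll P$, the uniform convergence carries over to $R$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}

Let $y(w):=-\log\{cR(w)\}$, $y_j:=y(w_j)$, and $\Xi:=\E_R\sup_me^{\Phi(X_1^m)}$. Along any sequence, $y(X_1^m)$ is nondecreasing and gains at least $1$ in $m_0$ steps. So it spends at most $m_0$ steps in each interval $[i,i+1)$, and $\sum_me^{-|y(X_1^m)|/2}\le6m_0$. The phrases are distinct and $R(w_j)=e^{-y_j}/c$. Thus
\begin{equation}\label{eq:kraft}
\frac1c\sum_{j=1}^ce^{\Phi(w_j)-y_j-|y_j|/2}\le\E_R\sum_{m\ge1}e^{\Phi(X_1^m)-|y(X_1^m)|/2}\le6m_0\Xi.
\end{equation}
Write $y^-:=\max(-y,0)$. We have $y^-\le2e^{-y-|y|/2}$, so the case $\Phi=0$ gives $\sum_jy_j^-\le12m_0c$. Since $y+|y|/2=\frac32y+y^-$, Jensen's inequality applied to \eqref{eq:kraft} yields
\[
\sum_j\Phi(w_j)\le\frac32\sum_jy_j+12m_0c+c\log(6m_0\Xi).
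\]
Finally, $P(\omega_1^n)\le\prod_jLR(w_j)=(L/c)^ce^{-\sum_jy_j}$. With \eqref{eq:Q} this gives $\sum_jy_j\le\log K_n+O(c)$. \qed

\subsection{Proof of Lemma \ref{lem:model}}

(i) Scaling a component does not change its transition probabilities. A link or tag at level $N$ preserves the weights, the $F_n$ with $n<N$, and the $\bar f_n$ with $n\le N$. These data determine the first $N-1$ transitions from $(s,1)$.

In the stationary chain, the probability that the first $1$ is emitted at step $i$ and leads to $(s',1)$ is $\sum_s\sum_{n\ge1}F_{n+i-1}(s,s')=\bar f_i(s')$. The probability of being in $U$ and emitting no $1$ in $m$ steps is $\wt(U)-\sum_{i\le m}\sum_{s'\in U}\bar f_i(s')$. So the same data determine $\mu_U(x)$ for $|x|<N$.

(ii) Let $\beta:=1-1/(2A)$, and let $v$ be a word without the letter $1$. From any state, the probability of emitting $v$ is at most $\{\beta/(A-1)\}^{|v|}$. That of emitting $v1w$ is at most $\{\beta/(A-1)\}^{|v|}\max_sP^s(w)$. The same bounds hold conditionally on any history. Summing over words of length $m$ gives $L_m\le d\sum_{i\ge0}\beta^i=2Ad$. \qed

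\subsection{Proof of Lemma \ref{lem:count}}

The words with $I_\theta\in(t-\iota,t]$ form a prefix-free set, and by \eqref{eq:tilt} each has $P_\theta$-probability at least $e^{-t-O(|\theta|)}$. So there are $O(e^t)$ of them. Summing a geometric series proves the first claim.

Let $M$ be nonlattice and fix $s$. For $v\in\Omega^k$, let $n_v(y)$ be the number of $w$ such that $vw$ ends with $s$ and $-\log P(w\mid v)\le y$. Run the chain from $v$, and let $y_1<y_2<\cdots$ be the values of $-\log P(X_1^m\mid v)$ at its visits to $s$. Then
\[
e^{-y}n_v(y)=\E\sum_je^{-(y-y_j)}1_{\{y_j\le y\}}.
\]
The $y_j$ form a delayed renewal process, whose mean increment is $H/P(s)$ by the ergodic theorem. The increments are nonarithmetic, since the log-probability of any loop is the difference of those of two loops at $s$. The key renewal theorem \cite[Section XI.1]{Feller} gives $n_v(y)\sim P(s)e^y/H$.

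To let $\theta$ vary, fix $\varepsilon>0$ and a large $y_0$. Let $\mathcal X$ be the set of words with head $u$ at which $I_\theta$ first reaches $t-y_0$. For large $t$ their cylinders partition that of $u$, so \eqref{eq:tilt} gives
\[
\sum_{x\in\mathcal X}e^{-I_\theta(x)}=(1+O(|\theta|))P(u).
\]
For $x\in\mathcal X$ we have $t-I_\theta(x)\in[y_0-\iota',y_0]$, and $I_\theta(xw)-I_\theta(x)=-(1+O(|\theta|))\log P(w\mid x)$ uniformly in $w$. Take first $y_0$ large and then $\theta$ small. By the asymptotics of $n_v$, the number of extensions of $x$ with tail $s$ and $I_\theta\le t$ is within a factor $1\pm\varepsilon$ of $P(s)e^{t-I_\theta(x)}/H$.

Now sum over $\mathcal X$. By the first claim, the words with head $u$ and no prefix in $\mathcal X$ number $O(e^{t-y_0})$, which is at most $\varepsilon e^t$ for large $y_0$. \qed

\subsection{Proof of Lemma \ref{lem:junction}}

(i) For $X\subset\Omega^k$, let $N(X)$ be the set of $u$ such that $(s,u)$ is tight for some $s\in X$. By the weighted form of Hall's theorem \cite{Strassen}, $\nu$ exists if $q(X)\le r(N(X))$ for all $X$.

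Suppose this fails for some $X$. Multiply $q$ by $e^{-\varepsilon}$ on $X$ and $r$ by $e^\varepsilon$ on $N(X)$. For small $\varepsilon>0$ all the inequalities $P(su)\le Jq(s)r(u)$ survive, since the product decreases only at pairs that are not tight. The product of the two total masses becomes $1-\varepsilon\{q(X)-r(N(X))\}+O(\varepsilon^2)<1$. Normalizing contradicts the minimality of $J$.

(ii) For $x$ with tail $s$ and $y$ with head $u$, put $q(x):=P(x)q(s)/P(s)$ and $r(y):=P(y)r(u)/P(u)$. By the Markov property, $P(xy)\le Jq(x)r(y)$, with equality exactly when $d(x,y)=0$. We must show $q(xb)\le q(x)$. The ratio of the two sides depends on $x$ only through its tail, so we may take $|x|=k$. Fix $b$ and let
\[
X:=\{x\in\Omega^k:q(xb)>q(x)\},\qquad Y:=\{y\in\Omega^k:r(by)>r(y)\}.
\]
Draw $(s,u)$ from $\nu$, and extend either $s$ to the left or $u$ to the right by one letter according to $P$. This gives couplings of $q$ and $r$ on $\Omega^{k+1}\times\Omega^k$ and on $\Omega^k\times\Omega^{k+1}$, both carried by $\{d=0\}$.

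If $x\in X$ and $d(xb,y)=0$, then $Jq(xb)r(y)=P(xby)\le Jq(x)r(by)$, so $y\in Y$. The first coupling therefore gives $q(Xb)\le r(Y)$. In the same way, $y\in Y$ and $d(x,by)=0$ imply $x\in X$, so the second gives $r(bY)\le q(X)$. Hence
\[
q(Xb)\le r(Y)\le r(bY)\le q(X),
\]
which is possible only if $X$ is empty. \qed

\end{document}
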